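\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hf}{\widehat f}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sign changes of the correlation of local densities of states\\ in random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the sign changes of the mesoscopic density-density correlation of complex Hermitian band matrices with a fixed profile. The width $W$ and the size $L$ satisfy $W\ll L\le W^{1+\delta}$, and the energy window is $W^{-\rho}$, with $\delta$ and $\rho$ small. In dimension $2$, for profiles with scalar covariance and more than four moments, there are at least $(2/\pi+o(1))\log(L/W)$ sign changes. When one of the two energies is the centre of the band, no such profile improves this by more than an absolute factor. For radial profiles the best constant there is $8/\pi$, and every constant in $[2/\pi,8/\pi]$ is attained. In dimension $1$ we construct a profile with the critical decay $x^{-2}$ and at least $c(\log(L/W))^2$ sign changes.
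\end{abstract}

\section{Introduction}

A quantum particle which hops over distances of order $W$ in a disordered sample of side $L$ is commonly described by a random band matrix. We work with the complex Hermitian version of the model of Erd\H{o}s and Knowles \cite{EK1,EK2}. Let $d\in\{1,2\}$, let $L$ be odd and let $[x]_L$ be the representative of $x\in\Z^d$ in $\mathbb{T}=[-L/2,L/2)^d\cap\Z^d$. For $x,y\in\mathbb{T}$ put
\[
H_{xy}=\sqrt{S_{xy}}\,A_{xy},\qquad S_{xy}=\frac1{M-1}f\Big(\frac{[x-y]_L}{W}\Big),\qquad M=\sum_{x\in\mathbb{T}}f\Big(\frac xW\Big).
\]
The variables $A_{xy}=\overline{A_{yx}}$ are otherwise independent. They have symmetric laws, unit variance and uniformly subexponential tails. For $x\ne y$ we require $\E A_{xy}^2=0$ and $\E|A_{xy}|^4=2+\kappa_4$, where $\kappa_4\ge-1$ is fixed. Gaussian entries have $\kappa_4=0$.

The profile $f$ is a fixed even bounded probability density on $\R^d$ such that
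\begin{equation}\label{reg}
\int_{\R^d}\sup_{|x'-x|\le r}|f(x')-f(x)|\,\rd x\le Cr,\qquad 0<r\le1 .
\end{equation}
This holds for the uniform density on a ball, and whenever $|\nabla f|\le C(1+|x|)^{-d-1}$. In dimension $2$ we also assume that, for some $c_1>0$,
\begin{equation}\label{mom}
\int|x|^{4+c_1}f(x)\,\rd x<\infty,\qquad\frac12\int x_ix_jf(x)\,\rd x=\delta_{ij},
\end{equation}
and we set $Q:=\frac1{32}\int|x|^4f(x)\,\rd x$. Any scalar covariance is reduced to (\ref{mom}) by rescaling $W$.

Given real Schwartz functions $\phi_1,\phi_2$ with integral $2\pi$, the local densities of states on the scale $\eta$ are
\[
Y^\eta_{\phi_i}(E):=\frac1{L^d\eta}\Tr\phi_i\Big(\frac{H/2-E}{\eta}\Big).
\]
We fix $E_1\in(-1,1)$, put $E_2=E_1+\omega$ and write $\langle\,\cdot\,;\cdot\,\rangle$ for the covariance. Our regime is
\begin{equation}\label{hyp}
\eta=W^{-\rho},\qquad\ell:=\frac LW\to\infty,\qquad L\le W^{1+\delta},\qquad b_0\ell^{-2}\le\omega\le c_* .
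\end{equation}
Here $\rho\in(0,\rho_0]$ is fixed and $\rho_0$ is a small absolute constant. The positive constants $\delta$, $1/b_0$ and $c_*$ are small enough, depending on $f$, $\kappa_4$, $E_1$ and $\rho$. In dimension $2$ the Thouless energy is $\ell^{-2}$, so that $\omega$ runs through the diffusive range. We denote by $\cN$ the number of sign changes of
\[
\omega\longmapsto\langle Y^\eta_{\phi_1}(E_1)\,;Y^\eta_{\phi_2}(E_1+\omega)\rangle\qquad\text{on }[b_0\ell^{-2},c_*].
\]

In dimension $2$ the coefficient of the Altshuler--Shklovskii power law is zero. Kravtsov and Lerner \cite{KL} observed that the corresponding sum over the modes of the torus is exponentially small, and Erd\H{o}s and Knowles \cite{EK2} derived a correction proportional to $(Q-1)|\log\omega|$. Louis \cite{Louis} showed that the exponentially small term oscillates. Comparing it with the logarithm, she obtained $O(\log\ell)$ alternations of sign, under assumptions on $L$ and $\eta$ which are weaker than (\ref{hyp}). This comparison needs $Q\neq1$. If $Q=1$, as for the Gaussian profile, the oscillation disappears into an error term $O(1)$, and one may ask how long a well chosen profile can make it last. The main purpose of this paper is to answer this question at the centre of the band.

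\begin{theorem}\label{Th}
Let $d=2$ and assume (\ref{reg})--(\ref{hyp}).\\
(i) For every profile and every $E_1\in(-1,1)$,
\[
\cN\ge\frac2\pi\log\ell-\frac5{2\pi}\log\log\ell-O(1),
\]
with equality up to $O(1)$ if $Q\ne1$. If $Q=1$, then $\cN=\frac2\pi\log\ell-\frac3{2\pi}\log\log\ell+O(1)$ for all $E_1$ outside a discrete subset of $(-1,1)$.\\
(ii) Let $E_1=0$. There is an absolute constant $C_*$ such that $\limsup\cN/\log\ell\le C_*$ for every profile and every $\kappa_4$. If $f$ is radial, then
\[
\limsup\frac{\cN}{\log\ell}\le\frac8\pi .
\]
If all moments of $f$ are finite, then $\cN/\log\ell$ converges to an integer multiple of $2/\pi$.\\
(iii) Let $E_1=0$ and $\kappa_4=0$. For every $\sigma\in[0,3]$ there is a smooth radial profile such that
\[
\cN=\frac{2(1+\sigma)}\pi\log\ell+O(\log\log\ell).
\]
For $\sigma=0,1,2,3$ it can be taken with compact support.
\end{theorem}

At the band centre, a radial profile can thus multiply the number of oscillations by four, and by no more. The lower bound in (i) is implicit in the expansion of \cite[Theorem 1.1]{Louis}. The exact counts, the upper bounds (ii) and the examples (iii) are new to our knowledge.

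It is asked in \cite{Louis} whether the oscillation occurs in other systems. The Altshuler--Shklovskii coefficient also vanishes for one-dimensional band matrices with the critical decay $f(x)\asymp x^{-2}$, see \cite[Section 2.5]{EK2}. For these matrices the logarithmic bound can fail at every energy.

\begin{theorem}\label{Th1}
Let $d=1$. There is a smooth positive profile with $f(x)\sim1/(\pi x^2)$ at infinity such that, under (\ref{hyp}), for every $E_1\in(-1,1)$ and every $\kappa_4$,
\[
\cN\ge\frac{(\log\ell)^2}{27\pi^2}-O(1).
\]
\end{theorem}

In dimension $2$ the oscillation is visible until it falls below the infinite-volume correlation $\Theta$. The problem is therefore to decide how fast $\Theta$ can vanish as $\omega\to0$. As is known in physics \cite{KY}, $\Theta$ is governed by the corrections to the return probability of the underlying random walk. When there are no corrections, a negative background remains, which reflects the conservation of the number of levels \cite{KL}. We show that the positivity of $f$ allows this background to be cancelled only to a bounded order. For non-radial profiles the main step is a bound on the growth of the moments, Proposition~\ref{algebra}.

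We do not know whether one can take $C_*=8/\pi$, nor whether (ii) has an analogue at the exceptional energies $E_1\ne0$ allowed by (i).

\section{Calculation of the number of sign changes}

Write $E_1=\cos\theta_1$ and $E_2=\cos(\theta_1-\theta)$ with $0<\theta_1<\pi$, so that $\theta\asymp\omega$. We count the sign changes of
\[
F(\theta):=\pi(LW)^d\sin\theta_1\sin(\theta_1-\theta)\,\langle Y^\eta_{\phi_1}(E_1)\,;Y^\eta_{\phi_2}(E_2)\rangle .
\]
Let $\hf(q)=\int e^{-iq\cdot x}f(x)\rd x$, and let $f_\ell$ be the restriction of $f$ to $[-\ell/2,\ell/2]^d$, normalised to have integral $1$. With $k_n:=1+\kappa_4\mathbf 1(n=2)$, define
\begin{align*}
K(\lambda,\theta)&:=\sum_{n\ge2}nk_n\lambda^n\cos(n\theta_1)\cos(n(\theta_1-\theta)),\\
\Theta_\ell(\theta)&:=4\pi f_\ell(0)E_1E_2+\frac{4\pi}{\ell^d}\sum_{q\in\frac{2\pi}\ell\Z^d}K(\hf_\ell(q),\theta).
\end{align*}
Up to a quadratic polynomial in $\lambda$, the function $K$ is the sum of $\frac14w/(1-w)^2$ over $w=\lambda e^{\pm i\theta}$ and $w=\lambda e^{\pm i(2\theta_1-\theta)}$. This defines it at $\lambda=1$ and for complex arguments.

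For every $A>0$, if $\delta$ is small enough in terms of $A$ and $\rho$, then
\begin{equation}\label{corr}
\partial_\theta^j\big(F-\Theta_\ell\big)=O(\ell^{-A}),\qquad j=0,1,2,\quad\ell^{-2}\le\theta\le\theta_1/2 .
\end{equation}
This relation is proved in the appendix. The rest of the argument is deterministic.

Since $f$ is a density, $\hf$ stays away from $-1$, and it stays away from $1$ outside any neighbourhood of the origin. The same is true of $\hf_\ell$, which converges uniformly to $\hf$. Hence, for small $\theta$, only $w=\lambda e^{\pm i\theta}$ can approach $1$. Extracting these two poles gives
\begin{equation}\label{K}
K(e^{-t},\theta)=-\frac12\,\partial_t\frac t{t^2+\theta^2}+K_0(t,\theta),\qquad0\le t\le1,
\end{equation}
where $K_0$ is bounded and holomorphic in $\theta$ near $0$.

Subsection~\ref{dim1} contains the one-dimensional example. Subsections~\ref{dim2}, \ref{centre} and \ref{examples} contain the three parts of Theorem~\ref{Th}. Below, $\xi$ is a smooth radial function with $\mathbf 1(|x|\le1)\le\xi(x)\le\mathbf 1(|x|\le2)$.

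\subsection{Dimension 1}\label{dim1}

\begin{proof}[Proof of Theorem~\ref{Th1}]
Let $\gamma=1/(3\pi)$ and
\[
v(t):=t^{3/2}e^{i\gamma(\log t)^2},\qquad V(t):=t+\varepsilon\,\xi(t)\,\mathrm{Re}\,v(t).
\]
For small fixed $\varepsilon>0$, the function $V$ is an increasing bijection of $[0,\infty)$. Define $f$ by $\hf(q)=\exp(-V^{-1}(|q|))$. The difference $\hf(q)-e^{-|q|}$ is supported in $[-2,2]$, and its derivative of order $j\le3$ is $O(\varepsilon|q|^{5/4-j})$. A smooth dyadic piece of it at $|q|\asymp2^{-k}$ therefore has inverse Fourier transform $O(\varepsilon2^{-9k/4}\min(1,|2^{-k}x|^{-3}))$. Summing over $k$, we get
\[
f(x)=\frac1{\pi(1+x^2)}+O\big(\varepsilon(1+|x|)^{-9/4}\big),
\]
and in the same way $f'(x)=O((1+|x|)^{-9/4})$. So $f$ is a smooth positive probability density satisfying (\ref{reg}).

Let $\theta\ge\ell^{-1/3}$ be small. By Parseval's identity, the terms of $\Theta_\ell$ with $|q|>V(1)$ contribute $O(1)$. For the other terms we use that $\|\hf_\ell-\hf\|_\infty=O(1/\ell)$, that $\hf$ is Lipschitz and that $\partial_\lambda K=O(\theta^{-3})$. Replacing $f_\ell$ by $f$ and the sum by an integral thus costs $O(\ell^{-1}\theta^{-3})=O(1)$. Now (\ref{corr}), (\ref{K}) and an integration by parts give
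\[
F(\theta)=4\int_0^1K(e^{-t},\theta)V'(t)\,\rd t+O(1)=2\varepsilon\,\mathrm{Re}\int_0^1\frac{t\,v''(t)}{t^2+\theta^2}\,\rd t+O(1).
\]
For $t=re^{i\varphi}$ with $-\pi\le\varphi\le0$ and $r\to0$,
\[
v''(t)=-4\gamma^2\,r^{-1/2-2\gamma\varphi}(\log r)^2\,e^{i\gamma(\log r)^2-i\gamma\varphi^2-i\varphi/2}\big(1+O(1/|\log r|)\big).
\]
Apply the residue theorem in the lower half of the unit disc. The half-circle contributes $O(1)$. So does the segment $\varphi=-\pi$, on which the exponent of $r$ is $1/6$. The pole contributes $-\pi iv''(-i\theta)$. Hence, for some $c>0$ and $\varphi_0\in\R$,
\[
F(\theta)=c\,\theta^{-1/6}(\log\theta)^2\Big(\cos\big(\gamma(\log\theta)^2+\varphi_0\big)+O(1/|\log\theta|)\Big).
\]
The phase covers an interval of length $\gamma(\log\ell)^2/9-O(1)$, which proves the theorem.
\end{proof}

\subsection{Dimension 2}\label{dim2}

The infinite-volume counterpart of $\Theta_\ell$ is
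\[
\Theta(\theta):=4\pi f(0)E_1E_2+\frac1\pi\int_{\R^2}K(\hf(q),\theta)\,\rd q .
\]
We call $\Theta$ \emph{flat} if $\Theta(\theta)=O(\theta^k)$ as $\theta\downarrow0$ for every $k$. Put
\[
P_1:=4\pi f(0),\qquad P_n:=4\pi f^{*n}(0)=\frac1\pi\int\hf^{\,n}\quad(n\ge2),\qquad e_n:=nk_nP_n-1 .
\]
Replace $\hf$ by $r\hf$ and let $r\uparrow1$. Whenever $\sum|e_n|<\infty$, this gives, for small $\theta>0$,
\begin{equation}\label{series}
\Theta(\theta)=-\frac12+\sum_{n\ge1}e_n\cos(n\theta_1)\cos(n(\theta_1-\theta)).
\end{equation}

Let $X$ be a random vector with density $f$. We write $\tau(R):=\mathbb{P}(|X|>R)$ and $X_\varphi:=X_1\cos\varphi+X_2\sin\varphi$, and we denote by $\Av$ the average over $\varphi\in[0,2\pi]$. In the coordinates $q=\sqrt s(\cos\varphi,\sin\varphi)$ we have $\frac1\pi\int\rd q=\Av\int_0^\infty\rd s$ and $\hf(q)=u_\varphi(s):=\E\cos(\sqrt sX_\varphi)$. Moreover $u_\varphi'(0)=-1$ and
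\begin{equation}\label{second}
u_\varphi''(s)=\frac18\int_0^1(1-v^2)\,\E\big[X_\varphi^4\cos(v\sqrt sX_\varphi)\big]\rd v,
\end{equation}
as one checks on the power series of the cosine.

Let $m\ge2$ be an integer with $\E|X|^{2m}<\infty$, and set
\[
a_j(\varphi):=\frac{\E X_\varphi^{2j}}{(2j)!},\qquad\tilde u_\varphi(s):=\sum_{j=0}^ma_j(\varphi)(-s)^j,\qquad h(t):=t^{m-2}\,\E\big[|X|^{2m}\min(1,t|X|^2)\big].
\]
The function $h$ is increasing and $h(2t)\le2^{m-1}h(t)$. As $t\downarrow0$, we have $h(t)=o(t^{m-2})$, while $h(t)/t^{m-1}$ increases to $\E|X|^{2m+2}$. The Taylor remainders of the cosine have constant sign, so that
\begin{equation}\label{taylor}
0\le(-1)^{m+1}(u_\varphi-\tilde u_\varphi)(s)\le a_{m+1}(\varphi)s^{m+1}.
\end{equation}
This also holds for $m=1$, and the right side may be infinite.

For $t$ in a small interval $[0,t_0]$, let $s_\varphi(t)$ and $\tilde s_\varphi(t)$ be the small solutions of $u_\varphi(s)=e^{-t}$ and $\tilde u_\varphi(s)=e^{-t}$. Put $V:=\Av s_\varphi$. Let $\Pi(t)=\sum_{j\le m-2}\Pi_jt^j$ be the Taylor polynomial of the analytic function $\Av\tilde s_\varphi''$. Then $V'(0)=1$ and $\Pi_0=2\Av a_2-1=Q-1$. Outside the region $s\le s_\varphi(t_0)$ we have $\sup|\hf|<1$, and $\hf\in L^2$. Integrating by parts inside this region and using (\ref{K}), we find
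\begin{equation}\label{poisson}
e_n=\int_0^{t_0}e^{-nt}V''(t)\,\rd t+O(e^{-cn}),\qquad\Theta(\theta)=\frac12\int_0^{t_0}\frac{t\,V''(t)}{t^2+\theta^2}\,\rd t+\Theta_0(\theta).
\end{equation}
The function $\Theta_0$ is holomorphic near $0$. It is even if $E_1=0$, because $K$ is then even in $\theta$.

Finally, let $p\in\{m-2,m-1,m\}$ be the least even integer such that $\int_0^1h(t)t^{-1-p}\rd t=\infty$, and put
\[
\cR_0(\theta):=\theta^p\int_0^{t_0}\frac{t^{1-p}h(t)}{t^2+\theta^2}\,\rd t .
\]

\begin{proposition}\label{expansion}
We have $V''=\Pi+O(h)$. For small $\theta$ with $|\arg\theta|\le\pi/6$,
\[
\Theta(\theta)=\mathcal A(\theta)\log\theta+\mathcal B(\theta)+\cR(\theta),\qquad|\cR(\theta)|\le C\cR_0(|\theta|),
\]
where $\mathcal A$ is an even polynomial of degree at most $m-2$ and $\mathcal B$ is holomorphic near $0$. The following statements hold as $\theta\downarrow0$.\\
(a) $\cR_0\ge ch$. Either $\cR_0\ll\theta^{m-2}$, or $m$ is even and $\theta^{m-2}\ll\cR_0\ll\theta^{m-2}|\log\theta|$.\\
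(b) If $\E|X|^{2m+2}=\infty$, then $|\cR|\asymp\cR_0\gg\theta^{m-1}$.\\
(c) Let $E_1=0$ and $j\le m-2$. The coefficient of $\theta^j$ in $\mathcal A$ for even $j$, and in $\mathcal B$ for odd $j$, is $\Pi_j$ times a non-zero constant. The other odd coefficients of $\mathcal B$ are zero.
\end{proposition}

\begin{proof}
For $j\ge1$, the remainder of $\cos x$ after the term of degree $2j$ has sign $(-1)^{j+1}$ and size comparable to $x^{2j}\min(1,x^2)$. For $j=0$ the same is true after the averaging over $v$ in (\ref{second}). Thus
\begin{equation}\label{sign}
(-1)^{m+1}(u_\varphi-\tilde u_\varphi)''(s)\asymp s^{m-2}\,\E\big[X_\varphi^{2m}\min(1,sX_\varphi^2)\big].
\end{equation}
At $s=s_\varphi(t)\asymp t$ the right side is $O(h(t))$, and its average is comparable to $h(t)$. Integrating (\ref{sign}) shows that $s_\varphi-\tilde s_\varphi=O(t^2h)$ and $s_\varphi'-\tilde s_\varphi'=O(th)$. Since $s_\varphi''=(e^{-t}-u_\varphi''s_\varphi'^2)/u_\varphi'$, it follows that
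\[
r(t):=V''(t)-\Pi(t)=\Av\,(u_\varphi-\tilde u_\varphi)''(s_\varphi(t))+O\big(th(t)+t^{m-1}\big).
\]
Therefore $r=O(h)$. If $\E|X|^{2m+2}=\infty$, then $t^{m-1}\ll h$, and $(-1)^{m+1}r\asymp h$ once $t_0$ is small enough.

Insert $V''=\Pi+r$ in (\ref{poisson}). Up to an even function holomorphic near $0$, the integral $\int_0^{t_0}t^{j+1}(t^2+\theta^2)^{-1}\rd t$ equals $\pm\theta^j\log\theta$ for even $j$ and $\pm\frac\pi2\theta^j$ for odd $j$. For the term $r$ we use
\[
\frac t{t^2+\theta^2}=\sum_{0\le i<p/2}\frac{(-\theta^2)^i}{t^{2i+1}}+(-\theta^2)^{p/2}\frac{t^{1-p}}{t^2+\theta^2}.
\]
By the minimality of $p$, the sum can be integrated against $r$ and gives an even polynomial. The last term defines $\cR$. This proves the expansion, (c), and the relation $|\cR|\asymp\cR_0$ in (b).

Restricting the integral to $[\theta,2\theta]$ gives $\cR_0\ge ch$, which completes (b). If $p=m-1$, then $\cR_0\ll\theta^{m-2}$ because $t^{1-p}h\to0$. If $p=m$, the same follows by dominated convergence, since $t^{1-m}h$ is integrable. If $p=m-2$, then $\cR_0/\theta^p\to\infty$ by monotone convergence, and $\cR_0/\theta^p\ll|\log\theta|$ because $h=o(t^p)$.
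\end{proof}

\begin{corollary}\label{regular}
If $m$ is the largest integer with $\E|X|^{2m}<\infty$, then $|\Theta(\theta)|\ge c\,\theta^{m-1}$ for small $\theta>0$. If all moments are finite and $\Theta$ is not flat, then $|\Theta|\asymp\theta^k$ or $|\Theta|\asymp\theta^k|\log\theta|$ for an integer $k\ge0$. In both cases, for small $\theta>0$,
\begin{equation}\label{doubling}
\sup_{|\theta'-\theta|\le\theta/2}|\Theta(\theta')|\le C|\Theta(\theta)|,\qquad\theta^{-2}\tau(T\theta^{-1/2})\le CT^{-4}|\Theta(\theta)|\quad\text{for all }T\ge1,
\end{equation}
where $\theta'$ is complex.
\end{corollary}

\begin{proof}
In the first case, $\mathcal A\log\theta+\mathcal B$ is either zero or asymptotic to a multiple of $\theta^j$, or of $\theta^j\log\theta$ with $j\le m-2$. By (a) and (b), its ratio to $\cR_0$ tends to $0$ or to $\pm\infty$. No cancellation is thus possible, and
\[
|\Theta|\asymp|\mathcal A\log\theta+\mathcal B|+\cR_0\ge c\,h(\theta).
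\]
Since $h(\theta)\ge c\,\theta^{m-1}$ and $h(\theta)\ge T^{2m}\theta^{-2}\tau(T\theta^{-1/2})$, all the claims follow. In the second case $m$ is arbitrary, so $\Theta$ has a full asymptotic expansion in the sector, with a non-zero leading term. Markov's inequality for $|X|^{2k+4}$ gives the bound on $\tau$.
\end{proof}

We now compare $\Theta_\ell$ with $\Theta$. Let
\[
y:=\ell\sqrt{\theta/2},\qquad a(y):=2^{-1/4}\sqrt\pi\,\ell^2y^{-3/2}e^{-y}.
\]
The oscillating term below is the one found in \cite{Louis}, where $y$ corresponds to $\pi\sqrt{2b}$. What we need in addition is an error which is small compared with $\Theta$.

\begin{proposition}\label{finite}
Let $T,A\ge1$. Suppose that $y$, $1/\theta$ and $\ell$ are large enough in terms of $T$ and $A$. Then
\[
\Theta_\ell(\theta)-\Theta(\theta)=\mathcal W+O\big(\theta^{-2}\tau(T\theta^{-1/2})\big),\qquad|\mathcal W|\le C\ell^2e^{-y/2},
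\]
with constants independent of $T$. If $y\le A\log\ell$, then
\[
\mathcal W=a(y)\cos(y+3\pi/8)+O(a(y)/y).
\]
The same error bounds hold when $\Theta_\ell$, $\Theta$ and the oscillating term are evaluated at a complex $y'$ with $|y'-y|\le1$.
\end{proposition}

\begin{proof}
Let $\theta'=2y'^2/\ell^2$, $R=T\theta^{-1/2}<\ell/2$ and $g=f\mathbf 1(|x|\le R)$. Both $f$ and $f_\ell$ differ from $g$ by $O(\tau(R))=O(\theta^2)$ in $L^1$. We first replace them by $g$ in the terms containing $K$. By Parseval's identity and the boundedness of $f$, the contribution of the quadratic term of $K$ changes by $O(\tau(R))$. Between the values concerned, the rest of $K$ has a $\lambda$-derivative bounded by $C\lambda^2(\theta+\min(|q|^2,1))^{-3}$. The integral and the sum therefore change by $O(\theta^{-2}\tau(R))$. Also $f_\ell(0)-f(0)=O(\tau(R))$. By the Poisson summation formula, which the bounds below justify, what remains is
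\[
\mathcal W=\sum_{j\in\Z^2\setminus\{0\}}\frac1\pi\int K(\widehat g(q),\theta')\,e^{i\ell j\cdot q}\,\rd q .
\]

In the term $j$, take the first axis along $j$ and write $q=(k_1+i\mu,k_2)$ with $k\in\R^2$ and $0\le\mu\le(y-2)/\ell$. The function $\widehat g$ is entire. Since $\mu R\le T$, we have $\widehat g(q)=\hf(k)+O_T(\sqrt\theta)$, uniformly and in $L^2(\rd k)$. Hence the region $|k|\ge\epsilon$ contributes $O_\epsilon(1)$ to $\int|K|\rd k$. With $z_\pm=\mp i\theta'$, the fourth moment of $f$ gives
\[
1-e^{\pm i\theta'}\widehat g(q)=z_\pm+q\cdot q+O_T\big((\theta+|k|^2)^2\big),\qquad|k|\le\epsilon .
\]
We have $|z_\pm+q\cdot q|\ge|k|^2/2$ for $|k|\ge C\sqrt\theta$. For all $k$, with $\zeta=(z_\pm+k_2^2)^{1/2}$,
\[
z_\pm+q\cdot q=(\zeta-\mu+ik_1)(\zeta+\mu-ik_1),\qquad\mathrm{Re}\,\zeta\ge\mathrm{Re}\sqrt{z_\pm}\ge(y-\sqrt2)/\ell .
\]
Fix $\epsilon$ small in terms of $T$. For $\mu\le y/(2\ell)$ we get $|z_\pm+q\cdot q|\ge c(\theta+|k|^2)$. The contour can thus be moved to $\mu=y/(2\ell)$, where $\int|K|\rd k\le C/\theta\le C\ell^2$. This proves the first bound on $\mathcal W$.

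If $y\le A\log\ell$, we have $|z_\pm+q\cdot q|\ge c\,\theta/y\gg\theta^2$ up to $\mu=(y-2)/\ell$, and we move the contour there. Treating separately $|k|\le C\sqrt\theta$ and its complement, we obtain
\[
\int\Big|K(\widehat g(q),\theta')-\frac14\sum_\pm(z_\pm+q\cdot q)^{-2}\Big|\rd k=O_T(y^3+|\log\theta|).
\]
The resulting error in $\mathcal W$ is $O_T((\log\ell)^3e^{-y})$, which is negligible with respect to $a(y)/y$. Finally,
\[
\frac1\pi\int\frac{e^{ix\cdot q}\,\rd q}{(z+|q|^2)^2}=\frac{|x|}{\sqrt z}\,\mathrm K_1(|x|\sqrt z),\qquad\mathrm K_1(w)=\sqrt{\frac\pi{2w}}\,e^{-w}\big(1+O(1/|w|)\big),
\]
where $\mathrm K_1$ is the modified Bessel function. As $\ell\sqrt{z_\pm}=(1\mp i)y'$, the four vectors with $|j|=1$ give the announced term. The others give $O(a(y)e^{-(\sqrt2-1)y})$.
\end{proof}

\begin{proposition}\label{count}
If $\Theta$ is not flat, then
\[
\cN=\frac1\pi\log\frac{\ell^2}{(\log\ell)^{3/2}\,\big|\Theta\big(\ell^{-2}(\log\ell)^2\big)\big|}+O(1).
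\]
\end{proposition}

\begin{proof}
We regard all functions as functions of $y$. By Corollary~\ref{regular}, $|\Theta|\ge c\,\ell^{-2k}$ in the range (\ref{hyp}), for some $k$. By (\ref{poisson}), $|\Theta|\le C\log\ell$. We use (\ref{corr}) and Proposition~\ref{finite} with $A=4k+6$. Given a small $\varepsilon>0$, we take $T$ large, and then $b_0$ and $1/c_*$ large.

Cauchy's estimate and (\ref{doubling}) give $\partial_y^j\Theta=O(|\Theta|/y^j)$. So $a/|\Theta|$ has logarithmic derivative $-1+O(1/y)$. It takes the value $1/2$ at a single point $y_*$, and $\log\ell\le y_*\le A\log\ell$. By (\ref{doubling}), $|\Theta|$ varies by a bounded factor on this interval. Taking logarithms in $a(y_*)=|\Theta|/2$, we see that the claim amounts to $\cN=y_*/\pi+O(1)$.

For $y\ge y_*$, Proposition~\ref{finite} and (\ref{doubling}) give $|F-\Theta|<|\Theta|$, so that $F$ has no zero. For $y\le y_*$ we have $|\Theta|\le2a$. Using Cauchy's estimate for the error in Proposition~\ref{finite}, and (\ref{corr}) for $F-\Theta_\ell$, we get
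\[
F=a\cos(y+3\pi/8)+\Theta+\mathcal E,\qquad|\mathcal E|+|\mathcal E'|+|\mathcal E''|+|\Theta'|+|\Theta''|\le\varepsilon a .
\]
For $y\le y_*-C$ we have $|\Theta|\le a/2$, so $F$ alternates in sign at the points of $\pi\Z-3\pi/8$. This gives the lower bound. Moreover $F'/a$ is within $O(\varepsilon)$ of $-\sqrt2\cos(y+\pi/8)$ in the $C^1$ norm. It has therefore at most $y_*/\pi+O(1)$ zeros, and Rolle's theorem gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(i)]
We always have $|\Theta|\le C\log\ell$ and $\theta^{-2}\tau(\theta^{-1/2})\le C$. By (\ref{corr}) and Proposition~\ref{finite}, $F$ alternates in sign at the points of $\pi\Z-3\pi/8$ as long as $a(y)\ge C'\log\ell$. This holds for $y\le2\log\ell-\frac52\log\log\ell-C''$, and the lower bound follows.

If $Q\ne1$, then $\Theta\sim\frac12(Q-1)|\log\theta|$ by (\ref{poisson}), and Proposition~\ref{count} applies. If $Q=1$, then $V''=O(t^c)$ by (\ref{mom}) and Proposition~\ref{expansion} with $m=2$. Thus $e_n=O(n^{-1-c})$, and (\ref{series}) gives
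\[
2\Theta(0+)=-1+\sum_ne_n+\sum_ne_n\cos(2n\theta_1).
\]
The last sum is real analytic in $\theta_1\in(0,\pi)$, as one sees by writing $P_n=\frac1\pi\int\hf^{\,n}$ and summing under the integral in the Abel sense. If the right side vanished identically, all $e_n$ would be zero by uniqueness of Fourier coefficients, and it would equal $-1$. Its zeros are therefore isolated. At all other energies $|\Theta|\asymp1$, and Proposition~\ref{count} concludes the proof.
\end{proof}

\subsection{The centre of the band}\label{centre}

Let $E_1=0$, and let $\sum'$ denote a sum over even $n\ge2$. Then (\ref{series}) reads $\Theta=-\frac12+\sum'e_n\cos n\theta$. For odd $m\ge5$, we call the pair $(f,\kappa_4)$ \emph{$m$-degenerate} if $\E|X|^{2m}<\infty$ and
\begin{equation}\label{deg}
\Av\tilde s_\varphi(t)=t+O(t^{m+1}),\qquad{\sum}'e_n=\frac12,\qquad{\sum}'n^{2i}e_n=0\quad(2\le2i\le m-3),
\end{equation}
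the series being absolutely convergent.

\begin{proposition}\label{dichotomy}
If the pair is not $m$-degenerate, then $|\Theta(\theta)|\ge c\,\theta^{m-2}$ for small $\theta>0$.
\end{proposition}

\begin{proof}
Suppose that this bound fails. Then $\E|X|^{2m}<\infty$ by Corollary~\ref{regular}. Since $m$ is odd, $\cR=o(\theta^{m-2})$ in Proposition~\ref{expansion}. All coefficients of $\mathcal A$ and $\mathcal B$ of degree at most $m-2$ must therefore vanish, and $\Theta=o(\theta^{m-2})$. By (c) we have $\Pi=0$, which is the first condition in (\ref{deg}). Now (\ref{poisson}) gives $e_n=O(n^{1-m})$. The series for $\Theta$ can thus be differentiated $m-3$ times, and the other conditions follow at $\theta=0$.
\end{proof}

\begin{proposition}\label{radial}
A pair with a radial profile is never $5$-degenerate.
\end{proposition}

\begin{proof}
For radial $f$ nothing depends on $\varphi$. The first condition in (\ref{deg}) then says that $\tilde u$ is the Taylor polynomial of $e^{-s}$ of degree $5$. By (\ref{taylor}), $u(s)\ge\tilde u(s)\ge e^{-s}-s^6/6!$ for all $s\ge0$. For even $n$, the convexity of $x\mapsto x^n$ gives
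\[
P_n=\int_0^\infty u(s)^n\rd s\ge\int_0^\infty\Big(e^{-ns}-ne^{-(n-1)s}\frac{s^6}{6!}\Big)\rd s=\frac1n-\frac n{(n-1)^7}.
\]
Hence $e_n\ge-n^2/(n-1)^7$ for even $n\ge4$, and
\[
\Sigma:={\sum}'(n^2-4)e_n\ge-\Big(\frac43\Big)^4\sum_{j\ge3}\frac1{j^3}>-1 .
\]
The term $n=2$, which contains $\kappa_4$, does not enter $\Sigma$. But (\ref{deg}) requires $\Sigma=-2$.
\end{proof}

Without radial symmetry, the first condition in (\ref{deg}) no longer determines the moments. For instance, the characteristic function $\cos^2q_1/\cosh^2q_2$ satisfies it for every $m$, since its $n$-th power has integral $\pi/n$ over $|q_1|<\pi/2$. The condition does, however, control the growth of the moments.

\begin{proposition}\label{algebra}
Suppose that $\E|X|^{2m}<\infty$ and $\Av\tilde s_\varphi(t)=t+O(t^{m+1})$. Then
\[
A_j:=\max\Big(1,\ \max_{2\le i\le j}\max_\varphi a_i(\varphi)^{1/(i-1)}\Big)\le C\log j,\qquad2\le j\le m,
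\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
We put $A_1=1$ and show that
\begin{equation}\label{boot}
A_j\le Cj^{1/n}A_n,\qquad1\le n\le j\le m .
\end{equation}
The choice $n=1$ gives $A_j\le Cj$, and the choice $n=\lceil\log j\rceil$ then gives the result.

We work with formal series modulo $x^{j+1}$. We write $\preceq$ for the coefficientwise order and $[x^i]$ for the coefficient of $x^i$. We use the classical majorant: if $\gamma\succeq0$ has no constant term, then
\begin{equation}\label{major}
\gamma\preceq x+\gamma\sum_{i\ge1}(B\gamma)^i\quad\Longrightarrow\quad[x^i]\gamma\le(6B)^{i-1}.
\end{equation}
Indeed, for $B=1$ the case of equality is $\frac14(1+x-\sqrt{1-6x+x^2})$, whose value at $x=1/6$ is $1/4$. The general case follows by scaling.

Let $U_\varphi(x)=x+\sum_{i=2}^ma_i(\varphi)x^i$. Since $\tilde s_\varphi(t)=-U_\varphi^{-1}(e^{-t}-1)$, the hypothesis says that $\Av U_\varphi^{-1}(x)=\log(1+x)$.

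\emph{Step 1: a common change of variable.} We construct a series $\gamma$, independent of $\varphi$, such that all the series $g_\varphi:=U_\varphi^{-1}(\gamma)$ have non-negative coefficients. They satisfy
\[
g_\varphi=\gamma-D_\varphi,\qquad D_\varphi:=\sum_{i\ge2}a_i(\varphi)g_\varphi^i ,
\]
and $[x^i]D_\varphi$ only involves coefficients of $g_\varphi$ of degree less than $i$. We can thus define recursively
\[
\gamma:=x+\sum_{i\ge2}x^i\max_\varphi\,[x^i]D_\varphi .
\]
Then $x\preceq g_\varphi\preceq\gamma$ and $a_i(\varphi)\le[x^i]\gamma$. For $i\ge2$, the function $a_i$ is a trigonometric polynomial of degree at most $2i\le4(i-1)$. By induction, $[x^i]g_\varphi$ and $[x^i](a_lg_\varphi^l)$ have degree at most $4(i-1)$ in $\varphi$.

\emph{Step 2: the high moments on average.} Let $U^0_\varphi$ be the part of $U_\varphi$ of degree at most $n$, let $I_\varphi$ be its inverse, and put $w_\varphi:=\sum_{i>n}a_ig_\varphi^i\succeq0$. By (\ref{major}), $|[x^i]I_\varphi|\le B^{i-1}$ with $B:=6A_n$. We have $g_\varphi=I_\varphi(\gamma-w_\varphi)$ and $0\preceq\gamma-w_\varphi\preceq\gamma$. Since $0\preceq\gamma^i-(\gamma-w_\varphi)^i\preceq i\gamma^{i-1}w_\varphi$ and $i\le2^{i-1}$, this gives
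\[
I_\varphi(\gamma)-g_\varphi\succeq w_\varphi\Big(1-\sum_{i\ge1}(2B\gamma)^i\Big)=w_\varphi\,\frac{1-4B\gamma}{1-2B\gamma}.
\]
The average of the left side is $(\Av I_\varphi)(\gamma)-\log(1+\gamma)$. As $I_\varphi$ and $U_\varphi^{-1}$ agree up to degree $n$, this average is $\preceq2\gamma\sum_{i\ge n}(B\gamma)^i$. The last fraction does not depend on $\varphi$, and its reciprocal has non-negative coefficients. Multiplying by this reciprocal, we get
\[
\Av w_\varphi\preceq\frac{2\gamma(B\gamma)^n}{(1-B\gamma)(1-4B\gamma)}\preceq2\gamma\sum_{i\ge n}(5B\gamma)^i .
\]

\emph{Step 3: from the average to the maximum.} A non-negative trigonometric polynomial of degree $l$ is at most $2l+1$ times its average. Hence $w_\varphi\preceq8j\Av w_\varphi$, and
\[
D_\varphi\preceq\gamma\sum_{i\ge1}(A_n\gamma)^i+16j\,\gamma\sum_{i\ge n}(5B\gamma)^i\preceq\gamma\sum_{i\ge1}(B'\gamma)^i,\qquad B':=A_n+5B(16j)^{1/n}.
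\]
By the definition of $\gamma$, we may apply (\ref{major}) with $B'$. So $a_i(\varphi)\le(6B')^{i-1}$ for $i\le j$, which is (\ref{boot}).
\end{proof}

\begin{proposition}\label{universal}
There is an odd integer $m_*\ge5$ such that no pair is $m_*$-degenerate.
\end{proposition}

\begin{proof}
All constants in this proof are absolute. Consider an $m$-degenerate pair and let $2\le j\le m$. Let $s^*_\varphi(t)$ be the small solution of $\sum_{i<j}a_i(-s)^i=e^{-t}$. By (\ref{major}) it is holomorphic and bounded by $4|t|$ for $|t|\le c/A_j$. The function $\Av s^*_\varphi(t)-t$ vanishes to order $j$, so it is bounded by $(CA_j|t|)^j$ by the Schwarz lemma.

By (\ref{second}) we have $u_\varphi'\le-1/2$ on $[0,1/(4A_j)]$. For $0\le t\le c/A_j$, the solution $s_\varphi(t)$ therefore exists in this interval, and (\ref{taylor}) gives $|s_\varphi(t)-s^*_\varphi(t)|\le2A_j^{j-1}(4t)^j$. Consequently
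\[
\frac1\pi\big|\{q:\hf(q)\ge e^{-t}\}\big|\ge t-(CA_jt)^j .
\]
If $C$ is large enough, the right side is negative for $t>c/A_j$, so this holds for all $t>0$. For even $n$ we integrate against $ne^{-nt}\rd t$ and obtain $P_n\ge1/n-(CA_j)^jj!\,n^{-j}$. By Proposition~\ref{algebra},
\begin{equation}\label{onesided}
e_n\ge-(Cj\log j)^j\,n^{1-j},\qquad n\text{ even},\quad2\le j\le m .
\end{equation}
For $n=2$ we simply used $e_2\ge-1$.

Let $e_n^\pm$ be the positive and negative parts of $e_n$. Consider the measures on $\Z$
\[
\nu^+:={\sum}'e_n^+(\delta_n+\delta_{-n}),\qquad\nu^-:=\delta_0+{\sum}'e_n^-(\delta_n+\delta_{-n}).
\]
By (\ref{deg}) they have the same moments $M_l$ for $l\le m-3$. Taking $j=2i+3$ in (\ref{onesided}), we find $M_0\le C$ and $M_{2i}\le(Ci\log i)^{2i}$ for $4\le2i\le m-3$.

Suppose that $m$-degenerate pairs exist for all odd $m\ge5$. Along a subsequence $m\to\infty$, both measures converge weakly, together with all their moments. The two limits have the same moments, and $\sum_iM_{2i}^{-1/(2i)}=\infty$. By Carleman's theorem they coincide. This is impossible, since exactly one of them has an atom at $0$.
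\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(ii)]
If the pair is not $m$-degenerate, Propositions~\ref{dichotomy} and \ref{count} show that $\Theta$ is not flat and that $\limsup\cN/\log\ell\le2(m-1)/\pi$. We take $m=m_*$ in general, and $m=5$ for a radial profile. The last assertion follows from Corollary~\ref{regular} and Proposition~\ref{count}.
\end{proof}

\subsection{Construction of the profiles}\label{examples}

The examples are modifications of $f_0(x)=(4\pi)^{-1}e^{-|x|^2/4}$, for which $e_n=0$ when $\kappa_4=0$. A narrow peak at the origin raises $e_2$ and cancels the constant $-1/2$. A very wide component of small mass brings $\Sigma=\sum'(n^2-4)e_n$ down to $-2$, which cancels the term in $\theta^2$ as well.

\begin{proof}[Proof of Theorem~\ref{Th}(iii)]
For $\sigma=0$, any smooth radial profile with compact support and $Q\ne1$ will do. Let $0<\sigma\le3$ and $m=\lceil\sigma\rceil+1\in\{2,3,4\}$. Put $\mu_j(w):=\int(|x|^2/4)^jw(x)\rd x$. A radial density has $a_j=\mu_j/j!^2$, and $\mu_j(f_0)=j!$.

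\emph{Step 1: a uniform bound.} Consider a family of radial probability densities with $\mu_j=j!$ for integers $j\le m$ and $\|f-f_0\|_1\le1/10$. Assume that $\|f\|_2$ and $\mu_{m'}$ are bounded on the family, for a real $m'\in[m,m+1]$. For $s\le1$, we have $0\le u(s)\le e^{-s/2}$ by (\ref{taylor}), and $|u(s)-e^{-s}|\le Cs^{m'}$. For $s\ge1$ we have $|u(s)|\le1/2$. Hence, uniformly over the family,
\begin{equation}\label{uniform}
e_n=n\int_0^1\big(u(s)^n-e^{-ns}\big)\rd s+O(n2^{-n})=O(n^{1-m'}),\qquad n\ge2 .
\end{equation}
Note also that, for $n\ge3$, $P_n$ is continuous for the $L^1$ norm on bounded subsets of $L^2$.

Fix a smooth radial probability density $\chi$ with compact support. Fix smooth radial functions $\chi_0,\dots,\chi_5$, supported in the unit disc, such that $\mu_i(\chi_j)=\delta_{ij}$ for $0\le i,j\le5$. They exist because the functions $|x|^{2i}$ are linearly independent. We write $w^\#:=w-\sum_{j\le m}\mu_j(w)\chi_j$.

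\emph{Step 2: the wide component.} Let
\[
f_{\alpha,R}:=f_0+\alpha\big(R^{-10}\chi(\cdot/R)\big)^\#,\qquad0\le\alpha\le\alpha_0,\quad R\ge1 .
\]
If $m\le3$ we only use $\alpha=0$, so suppose in this step that $m=4$. We have $\mu_j(R^{-10}\chi(\cdot/R))=R^{2j-8}\mu_j(\chi)$. For small $\alpha_0$, the functions $f_{\alpha,R}$ are therefore probability densities, within $O(\alpha)$ of $f_0$ in $L^1\cap L^2$. Step 1 applies with $m'=4$. By dominated convergence we can fix $\alpha_0$ so that $|\sum'e_n|\le1/4$ for all $\alpha$ and $R$.

We claim that $\Sigma(f_{\alpha_0,R})\to-\infty$ as $R\to\infty$. By (\ref{taylor}), $u(s)\le e^{-s}+s^5/5!$. The first equality in (\ref{uniform}) then gives $e_n\le Cn^{-4}$, uniformly in $R$. On the other hand, $f_{\alpha_0,R}$ converges in $L^1$ to $f_0-\alpha_0\mu_4(\chi)\chi_4$. For this limit, $u(s)=e^{-s}-cs^4+O(s^5)$ with $c>0$, so that $e_n\sim-24c\,n^{-3}$ and the series $\Sigma$ diverges to $-\infty$. Fatou's lemma proves the claim. We fix $R$ such that $\Sigma(f_{\alpha_0,R})\le-3$. Of course $\Sigma(f_{0,R})=0$.

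\emph{Step 3: the narrow peak.} Let $\beta_0>0$ satisfy $8\pi\beta_0^2\|\chi\|_2^2=1$. For $0\le\beta\le\beta_0$ and small $\varepsilon>0$, put
\[
f:=f_{\alpha,R}+\big(\beta\varepsilon^{-1}\chi(\cdot/\varepsilon)+w_\varepsilon\big)^\#,\qquad
w_\varepsilon(x):=\begin{cases}\varepsilon(1+|x|^2)^{-3-\sigma},&\sigma\notin\Z,\\ \varepsilon\chi_{m+1}(x)-(1-\xi(\varepsilon x))f_0(x),&\sigma\in\Z.\end{cases}
\]
This is a smooth radial profile satisfying (\ref{reg}) and (\ref{mom}). It has compact support if $\sigma\in\Z$. Step 1 applies uniformly in $\alpha$, $\beta$ and $\varepsilon$, with any fixed $m'\in(m,2+\sigma)$.

As $\varepsilon\to0$, we have $f\to f_{\alpha,R}$ in $L^1$ and $\|f\|_2^2\to\|f_{\alpha,R}\|_2^2+\beta^2\|\chi\|_2^2$. Since $e_2=8\pi\|f\|_2^2-1$, dominated convergence gives, uniformly in $\alpha$ and $\beta$,
\[
{\sum}'e_n(f)\longrightarrow{\sum}'e_n(f_{\alpha,R})+\frac{\beta^2}{\beta_0^2},\qquad\text{and, if }m=4,\quad\Sigma(f)\longrightarrow\Sigma(f_{\alpha,R}).
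\]
Fix $\varepsilon$ small. The function $\sum'e_n-\frac12$ is continuous in $(\alpha,\beta)$, negative for $\beta=0$ and positive for $\beta=\beta_0$. If $m\le3$, we choose $\beta$ at which it vanishes. If $m=4$, the continuous function $\Sigma+2$ is moreover positive for $\alpha=0$ and negative for $\alpha=\alpha_0$. By the Poincar\'e--Miranda theorem, the two functions have a common zero in the rectangle, and there $\sum'n^2e_n=0$. We have thus obtained a profile with
\begin{equation}\label{tuned}
\Theta(\theta)=o(1)\quad\text{if }\sigma\le2,\qquad\Theta(\theta)=o(\theta^2)\quad\text{if }\sigma>2 .
\end{equation}

\emph{Step 4: the order of vanishing.} Let $\sigma\notin\Z$. Then $\Pi=0$, $\E|X|^{2m+2}=\infty$ and $h(t)\asymp t^\sigma$. By Proposition~\ref{expansion}, $\Theta=\mathcal B+\cR$ with $\mathcal B$ even and $|\cR|\asymp\cR_0\asymp\theta^\sigma$. By (\ref{tuned}), $\mathcal B=o(\theta^\sigma)$, and so $|\Theta|\asymp\theta^\sigma$.

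Let $\sigma\in\Z$. Then $\mu_{m+1}(f)\ge(m+1)!+\varepsilon-O(\varepsilon^2)>(m+1)!$, so that $V''\sim ct^\sigma$ with $c\ne0$. Apply Proposition~\ref{expansion} with a large integer in place of $m$. By (c), the only terms of degree less than $\sigma$ are even powers of $\theta$, and these vanish by (\ref{tuned}). Hence $|\Theta|$ is of order $\theta$, $\theta^2|\log\theta|$ and $\theta^3$ for $\sigma=1,2,3$ respectively. In every case Proposition~\ref{count} gives the stated value of $\cN$.
\end{proof}

\section*{Appendix}

We prove relation~(\ref{corr}). The form of the covariance is known on the macroscopic scale \cite{AZ,Shch}, and its singular part on mesoscopic scales is derived in \cite{EK1,EK2}. We need the regular part as well, with a polynomial error. We therefore give a proof, by the cumulant method of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}, without optimising the exponents.

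Let $N=L^d\asymp\ell^dM$, and let $\tilde S=(1-1/M)S$, a symmetric stochastic matrix. For non-real $z$ and $z'$, put $G=(H-z)^{-1}$ and $G'=(H-z')^{-1}$. In this appendix $m$ denotes the root of $1+zm+m^2=0$ with $|m|<1$, and $\dot m=\partial_zm=m^2/(1-m^2)$. The same quantities at $z'$ are $m'$ and $\dot m'$. We have $1-|m|^2\ge c\min(1,|\mathrm{Im}\,z|)$. The letter $\Lambda$ stands for any quantity
\[
C\big[\ell\,(1+|z|+|z'|)(1+|\mathrm{Im}\,z|^{-1}+|\mathrm{Im}\,z'|^{-1})\big]^{C_0}
\]
with an absolute exponent $C_0$. With $v_n:=nk_n\Tr\tilde S^n$, we first show that
\begin{equation}\label{res}
\langle\Tr G\,;\Tr G'\rangle=\dot m\dot m'\sum_{n\ge1}v_n(mm')^{n-1}+O(\Lambda M^{-1/3}).
\end{equation}
We may assume that any given $\Lambda$ is at most $M^{1/2}$. Otherwise (\ref{res}) follows from the trivial bounds, with a larger $C_0$.

\emph{Concentration.} Let $Z$ be a function of independent variables, and let $Z_i$ be obtained by resampling the $i$-th one. Then $\|Z-\E Z\|_4\le C\|(\sum_i|Z-Z_i|^2)^{1/2}\|_4$ by \cite[Theorem 2]{BBLM}. Resampling $H_{ab}$ adds to $H$ a matrix $\Delta$ supported on $(a,b)$ and $(b,a)$. If $\tilde G$ is the new resolvent and $B$ is deterministic, $\Tr BG$ changes by $\Tr[(\Delta\tilde G\Delta-\Delta)GBG]$. The sum of the squares of these changes is at most $\Lambda(\Delta_*^2+N\Delta_*^4)\|B\|_{\rm HS}^2$, where $\Delta_*$ is the largest of the norms $\|\Delta\|$. Since $\|\Delta_*\|_8\le CM^{-0.495}$,
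\begin{equation}\label{conc}
\|\Tr BG-\E\Tr BG\|_4\le\Lambda M^{-0.49}\|B\|_{\rm HS}.
\end{equation}
In particular $G_{xy}$, $\sum_yS_{xy}G_{yy}$ and $\Tr G$ fluctuate by at most $\Lambda M^{-0.49}$, $\Lambda M^{-0.99}$ and $\Lambda M^{0.01}$ respectively.

\emph{Cumulant expansion.} For $x\ne y$, let $\partial$ and $\bar\partial$ be the derivatives with respect to $H_{xy}$ and $H_{yx}$. For a smooth function $\Phi$, Taylor's formula and the symmetry of the law give
\begin{equation}\label{cum}
\E H_{xy}\Phi=S_{xy}\E\bar\partial\Phi+S_{xy}^2\sum_{a+b=3}c_{ab}\,\E\partial^a\bar\partial^b\Phi+O\big(S_{xy}^3\,\E\sup|\nabla^5\Phi|\big).
\end{equation}
Here the $c_{ab}$ are bounded, $c_{12}=\kappa_4/2$, and the supremum is over the value of $H_{xy}$. We have $\bar\partial G_{ab}=-G_{ay}G_{xb}$. The analogous formula holds for $x=y$, with the same first term.

\emph{One resolvent.} Let $g_x=\E G_{xx}$. Applying (\ref{cum}) and (\ref{conc}) to $1+zG=HG$, we get
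\[
\delta_{xw}+(z+(\tilde Sg)_x)\E G_{xw}=O(\Lambda M^{-0.99}).
\]
Thus $D:=\max_x|g_x-m|$ satisfies $(1-|m|^2)D\le D^2+\Lambda M^{-0.99}$. For $|\mathrm{Im}\,z|\ge10$ we have $D\le1/5$. By continuity along vertical lines, $D\le\Lambda M^{-0.99}$. It follows that
\begin{equation}\label{entry}
\|G_{xw}-m\delta_{xw}\|_4+\|(G^2)_{xw}-\dot m\delta_{xw}\|_4\le\Lambda M^{-0.49},
\end{equation}
the second bound being a consequence of the first by Cauchy's formula.

\emph{Two resolvents.} Let $B$ be diagonal, with diagonal $b$ and $\|B\|\le1$, and put $t_x=\E(G'BG)_{xx}$. The same expansion gives $z't+mb=-m't-m\tilde St+O(\Lambda M^{-0.49})$. Hence $t=mm'(1-mm'\tilde S)^{-1}b+O(\Lambda M^{-0.49})$. Taking $b_y$ proportional to $S_{xy}$, we obtain
\begin{equation}\label{two}
\sum_yS_{xy}\E G'_{xy}G_{yx}=\Big(\frac{mm'\tilde S}{1-mm'\tilde S}\Big)_{xx}+O(\Lambda M^{-1.49}).
\end{equation}
This can be differentiated in $z'$ by Cauchy's formula.

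\emph{The covariance.} Let $Z=\Tr G'-\E\Tr G'$ and $c_x=\E G_{xx}Z=O(\Lambda M^{-0.48})$. We expand $zc_x=\sum_y\E H_{xy}G_{yx}Z$ by (\ref{cum}). By (\ref{conc}), the first term gives
\[
-\sum_yS_{xy}\E\big[G_{yy}G_{xx}Z+(G'^2)_{xy}G_{yx}\big]=-mc_x-m(\tilde Sc)_x-\partial_{z'}\sum_yS_{xy}\E G'_{xy}G_{yx}+O(\Lambda M^{-1.47}).
\]
In the second term we use $\sum_yS_{xy}^2=O(1/M)$. The index $y=x$ contributes $O(\Lambda M^{-1.99})$. If no derivative falls on $Z$, the expectation is a covariance of size $O(\Lambda M^{-0.48})$. Otherwise (\ref{entry}) allows us to discard every monomial with an off-diagonal factor. What remains comes from $\partial\bar\partial^2$ and is
\[
2\,\E\,\bar\partial G_{yx}\,\partial\bar\partial Z=-2\,\E\,G_{xx}G_{yy}\,\partial_{z'}(G'_{xx}G'_{yy})=-4m^2m'\dot m'+O(\Lambda M^{-0.49}).
\]
The remainders in (\ref{cum}) add up to $O(\Lambda M^{-1.99})$, because a change of one entry has rank at most two and moves $Z$ by at most $\Lambda$. Using $z+m=-1/m$ and (\ref{two}), we arrive at
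\[
c_x-m^2(\tilde Sc)_x=m^2\dot m'\sum_{n\ge1}nk_n(\tilde S^n)_{xx}(mm')^{n-1}+O(\Lambda M^{-1.47}).
\]
Summing over $x$ proves (\ref{res}).

\emph{Test functions.} Put $\Phi[n]:=\frac1\pi\int_0^\pi\Phi(\cos\vartheta)\cos(n\vartheta)\rd\vartheta$. For $\Phi(x)=(2x-z)^{-1}$ we have $\Phi[n]=(-1)^nm^{n-1}\dot m$. By the Helffer--Sj\"ostrand formula, for any $k$, a Schwartz function $\Phi$ can be written as $\int(2x-z)^{-1}\psi(z)\rd^2z$. Here $\psi$ is supported in $|\mathrm{Im}\,z|\le1$ and $|\psi|\le\|\Phi\|\,|\mathrm{Im}\,z|^k(1+|z|)^{-k}$, for a Schwartz norm depending on $k$. With a large absolute $k$, (\ref{res}) therefore gives
\begin{equation}\label{test}
\langle\Tr\Phi_1(H/2)\,;\Tr\Phi_2(H/2)\rangle=\sum_{n\ge1}v_n\Phi_1[n]\Phi_2[n]+O\big(\ell^{C}W^{-1/3}\|\Phi_1\|\|\Phi_2\|\big).
\end{equation}

The matrix $\tilde S$ has the same non-zero eigenvalues as the operator on $L^2(\R^d/\ell\Z^d)$ whose kernel equals $W^d\tilde S_{xy}$ on the product of the cubes of side $1/W$ centred at $x/W$ and $y/W$. By (\ref{reg}) and the boundedness of $f$, this operator is within $O(\ell^CW^{-1/2})$ of the convolution by $f_\ell$ in the Hilbert--Schmidt norm. Both are contractions with Hilbert--Schmidt norm $O(\ell)$. Hence
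\[
\Tr\tilde S=\ell^df_\ell(0)+O(\ell^d/W),\qquad\Tr\tilde S^n=\sum_{q\in\frac{2\pi}\ell\Z^d}\hf_\ell(q)^n+O(n\ell^CW^{-1/2})\quad(n\ge2).
\]
As $|\Phi[n]|\le C\|\Phi\|n^{-2}$, these main terms can replace the traces in (\ref{test}).

We apply this to $\Phi_i(x)=\eta^{-1}\phi_i((x-E_i)/\eta)\,\xi((x-E_i)/\sqrt\eta)$, and to the first two derivatives of $\Phi_2$ in $E_2$. Their norms are $O(\eta^{-C})$. The cut-off changes $Y^\eta_{\phi_i}$ and its derivatives by less than any power of $W$. For small $\delta$ we have $\sqrt\eta\ll\ell^{-2}$, so the supports of $\Phi_1$ and $\Phi_2$ are at distance at least $c\,\ell^{-2}$. By Abel summation, the main term of (\ref{test}) is then the integral of $\Phi_1\otimes\Phi_2$ against
\[
\frac{\ell^d\,\Theta_\ell}{4\pi^3\sin\theta_1\sin(\theta_1-\theta)},
\]
regarded as a function of the two energies. On these supports all the factors $1-w$ in $K$ have modulus at least $c\,\ell^{-2}$. The derivatives of this function up to order $3$ are thus $O(\ell^C)$. We conclude that
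\[
\partial_\theta^j(F-\Theta_\ell)=O\big(\ell^C(\sqrt\eta+\eta^{-C}W^{-1/3})\big),\qquad j=0,1,2,
\]
with absolute exponents. If $\rho_0$ is small enough, this is $O(\ell^CW^{-\rho/2})$. Since $\ell\le W^\delta$, relation (\ref{corr}) follows for $\delta$ small enough.

\end{document}
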